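# Passive topology estimation under adversarial errors: polynomial time at the optimal connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Jaggi and Chen showed that, under random linear network coding (RLNC), the receiver of an acyclic network can identify the topology from packet headers even if an omniscient adversary corrupts $z$ edges. Their decoder is an exhaustive search, and their proof needs in-degrees and out-degrees of at least $2z+1$. They left open whether in-degree $z+1$ suffices, and whether any distributed rate-optimal code allows efficient estimation. We answer both questions affirmatively, for networks with in-degrees at least $z+1$ and out-degrees at least $2z+1$ in which nodes know their incident edges.

1. Over a large enough field, their own code and decoder succeed with high probability. Neither degree bound can be lowered for any locally defined linear code.
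2. Given a bound $N$ on the number of edges, we construct a distributed, rate-optimal, scalar linear code with polynomial-time tomography. With high probability over its design, one generation reveals the exact topology and the exact set of corrupted edges, for every attack. The symbols have polynomially many bits. Over a field of polynomial size, $2(z+1)N+1$ generations reveal the topology, even if the adversary moves between generations.

**Key words:** network coding, passive tomography, adversarial errors, rational reconstruction.

## I. Introduction

A receiver performs *passive network tomography* when it learns about a network from the traffic that it would receive anyway. Under linear network coding, the packet headers display the transform from source to receiver, and this transform depends on the topology. An adversary on a few edges can distort the headers, hoping to hide real edges or to suggest false ones.

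Yao, Jaggi and Chen [1, Theorem 5] proved that RLNC defeats an adversary on $z$ edges when every internal node has in-degree and out-degree at least $2z+1$. Their receiver tries all candidate graphs. They also introduced network Reed–Solomon coding (NRSC), which locates adversarial errors efficiently. For NRSC they estimate the topology only under random errors.

**Toy example for topology estimation.** Let $z=1$, and let every node keep the sum of its outgoing packets equal to the sum of its incoming packets. The receiver subtracts the known sum of the source headers from the sum of the received headers. What remains is the header of the injected error, wherever it was injected. Suppose it begins with $(3,5)$. Combining the first two header positions with weights $5$ and $-3$ then cancels the error on every edge at once.

The receiver has thus simulated an error-free transmission, on an input chosen by the adversary. A node that would receive two independent combinations of these two positions still receives something nonzero. Suppose the node adds a term with denominator $x-\lambda_e$ to its output, where $\lambda_e$ names one of its edges and $x$ is a code parameter. That name becomes a pole of the network's response. We show that all the poles can be found from a single, suitably chosen value of $x$. □

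We address two questions posed in [1].

- The necessary in-degree in [1, Theorem 6] is $z+1$, and the sufficient one is $2z+1$. Which is the threshold?
- Does some low-complexity, rate-optimal, distributed code allow efficient topology estimation under adversarial errors? This is the third problem in the conclusion of [1].

### A. Main contributions

Call a network *$(a,b)$-connected* if every internal node has in-degree at least $a$ and every node other than the receiver has out-degree at least $b$. Networks are acyclic and have at most $N$ edges, labelled from a public set $\mathcal U$. Each node knows the labels of its incident edges.

- **The threshold.** Over a large enough field, the code and decoder of [1] succeed with high probability on every $(z+1,2z+1)$-connected network (Theorem 3). If either number is lowered by one, every local linear code fails on some network, however large the other number is (Theorem 5).
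- **An efficient code at the threshold.** We introduce *pole-marked NRSC* (PM-NRSC). With high probability it supports the optimal rate (Theorem 7) and yields the topology in polynomial time. This is our main result, Theorem 8. Over its large field it also yields the corrupted edges in polynomial time (Theorem 10).
- **The overhead.** For fixed $z$, constant failure probability and $|\mathcal U|=\mathrm{poly}(N)$, the number of generations times the symbol length is $O(N\log N)$ bits. This order is optimal (Theorem 9).

**Table I.** Topology estimation with $z$ adversarial edges and constant failure probability. Here $\mathcal F$ is the family of candidate networks.

| Scheme | Connectivity | Generations | Bits per symbol | Decoder |
|---|---|---|---|---|
| RLNC [1] | $(2z+1,2z+1)$ | 1 | $O(\log\lvert\mathcal F\rvert+\log\lvert\mathcal U\rvert)$ | exhaustive |
| RLNC, Theorem 3 | $(z+1,2z+1)$ | 1 | $O(\log\lvert\mathcal F\rvert+z\log\lvert\mathcal U\rvert)$ | exhaustive |
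| PM-NRSC | $(z+1,2z+1)$ | 1 | $O(zN\log\lvert\mathcal U\rvert)$ | polynomial, also locates errors |
| PM-NRSC | $(z+1,2z+1)$ | $O(zN)$ | $O(\log\lvert\mathcal U\rvert)$ | polynomial |
| PM-NRSC | $(2z,3z)$ | 1 | $O(N\log\lvert\mathcal U\rvert)$ | polynomial |

Since $\log|\mathcal F|=O(\min\{|\mathcal U|,N\log|\mathcal U|\})$, efficient one-generation decoding at the threshold uses longer symbols than exhaustive search does.

### B. Related work

1. *Passive tomography.* Ho et al. [2] infer failures when the topology is known. Sharma, Jaggi and Dey [3] estimate the topology of error-free networks in exponential time. To our knowledge, [1] remains the strongest result on passive topology estimation under adversarial errors. See [4] for a survey.
2. *Other models.* Topology can also be inferred from dedicated probes [5], from the subspaces held by internal nodes [6], or from neighborhood reports relayed past Byzantine nodes [7]. In our model, internal nodes originate no data, and only the receiver observes packets.
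3. *Borrowed techniques.* Our code perturbs NRSC. Lemmas 1 and 2 adapt Lemma 21 and Theorem 18 of [1], and Theorem 5 extends the cut arguments of its Theorem 6. Recovering a set by rational interpolation of its characteristic polynomial is due to Minsky, Trachtenberg and Zippel [8]. Reserving coordinates to expose errors is the error trapping of Silva, Kschischang and Kötter [9], who use it against random errors. Our linear system is in the style of Welch and Berlekamp [10].

### C. Organization of the paper

Section II fixes the model, and Section III proves two lemmas used throughout. Part I (Section IV) determines the threshold. Part II constructs PM-NRSC (Section V) and uses it to estimate the topology (Section VI) and to locate errors (Section VII).

## II. Problem Formulation and Preliminaries

### A. Network setting

There are $\nu$ possible node identifiers. An edge label $(u,v,i)$ denotes the $i$th parallel edge from $u$ to $v$. The set $\mathcal U$ of possible labels is finite and public.

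The network $\mathcal G=(\mathcal V,\mathcal E)$ is directed, acyclic and static, with $\mathcal E\subseteq\mathcal U$ and $|\mathcal E|\le N\le|\mathcal U|$. Each node $v$ knows its sets $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ of incoming and outgoing edges. No edge of $\mathcal E$ enters the source $s$ or leaves the receiver $r$. As in [1], $|\mathrm{Out}(s)|=|\mathrm{In}(r)|=C$, the max-flow from $s$ to $r$.

### B. Transmission and errors

In each generation the source holds a matrix $X\in\mathbb F_q^{C\times n}$ whose first $C$ columns, the *header*, form $I_C$. Its rows arrive on incorruptible virtual edges $\sigma_1,\dots,\sigma_C$. These form $\mathrm{In}(s)$ and do not belong to $\mathcal E$.

Node $v$ stacks its incoming packets as the rows of $Y_v$. If $v\ne r$, it sends the rows of $B_vY_v$, where $B_v$ is its coding matrix. We write $Y=Y_r$, and $Y_h$ for the header of $Y$. A code is *local* if $B_v$ depends only on $v$, its incident edge labels, the generation number and a random seed independent of the network.

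When $\mathbf x(e)$ is sent on edge $e$, the packet $\mathbf y(e)=\mathbf x(e)+\mathbf z(e)$ arrives. In each generation the set $\mathcal Z=\{e:\mathbf z(e)\ne0\}$ has size at most $z$, where $z\ge1$. The matrix $Z$ has rows $\mathbf z(e)$, $e\in\mathcal Z$. The adversary is computationally unbounded and knows the network, the seed and all messages. It may change $\mathcal Z$ between generations.

By linearity,
$$Y_v=F_vX+\sum_{e\in\mathcal E}\mathbf f_{v,e}\,\mathbf z(e).\tag{1}$$
Each entry of $F_v$ and $\mathbf f_{v,e}$ is a sum, over paths into $v$, of products of coding coefficients. Each product has one factor for each node traversed before $v$. The transform matrix is $T=F_r$. The matrix $T'(\mathcal Z)$ has the impulse response vectors $\mathbf f_{r,e}$, $e\in\mathcal Z$, as columns. Thus $Y=TX+T'(\mathcal Z)Z$.

### C. Tomography goals

The receiver wants to find $\mathcal E$ and $\mathcal Z$. Probabilities are over the seed, for a fixed network. A scheme *succeeds* for a seed if its output is correct for all messages and all attacks.

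### D. Known results used

- **Schwartz–Zippel lemma [11].** A nonzero polynomial of degree $g$ vanishes with probability at most $g/p$ when its variables are drawn independently and uniformly from a set of $p$ field elements.
- **Reed–Solomon decoding [12].** Suppose a matrix has columns $(1,\alpha,\dots,\alpha^{d-1})^T$ with distinct values of $\alpha$, and $d\ge2z$. A combination of at most $z$ columns determines its coefficients, and they can be computed in polynomial time.
- **Network error correction [13].** For $C\ge2z+1$ and $n\ge2C$, there is a code of matrices $X$ with header $I_C$ that carries $(C-2z)(n-C)$ symbols. It can be decoded in polynomial time from $TX+E$, for any unknown invertible $T$ and any $E$ of rank at most $z$. The limiting rate $C-2z$ is optimal [14].

## III. A Conservation Law

Fix an integer $k\ge z+1$, put $d=z+k$, and let $\mathcal G$ be $(k,d)$-connected. The threshold case is $k=z+1$.

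Attach a scalar $\alpha_e$ to every real or virtual edge, with distinct scalars on distinct real edges. For an edge set $\mathcal A$, let $H_\ell(\mathcal A)$ have columns $(1,\alpha_e,\dots,\alpha_e^{\ell-1})^T$, $e\in\mathcal A$. For $\ell\ge d$, let $J_\ell$ be the $\ell\times k$ matrix with $I_k$ in rows $z+1,\dots,z+k$ and zeros elsewhere. Write $H=H_d$, $J=J_d$ and $\mathbf h_e=H(\{e\})$.

We consider coding matrices of the form
$$B_v=H_{\delta_v}(\mathrm{Out}(v))^{-1}\big(H_{\delta_v}(\mathrm{In}(v))+J_{\delta_v}M_v\big),\qquad \delta_v=|\mathrm{Out}(v)|,\tag{2}$$
where $M_v$ is a $k\times|\mathrm{In}(v)|$ matrix. When every $M_v$ is zero, this is NRSC, up to a scaling of edges and the treatment of the source.

**Lemma 1.** Under (2),
$$H(\mathrm{In}(r))\,Y-H(\mathrm{In}(s))\,X=H(\mathcal Z)Z+J\sum_{v\ne r}M_vY_v .$$

**Proof.** Multiply (2) by $H_{\delta_v}(\mathrm{Out}(v))$ on the left and by $Y_v$ on the right, and keep the first $d$ rows:
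$$\sum_{e\in\mathrm{Out}(v)}\mathbf h_e\mathbf x(e)=H(\mathrm{In}(v))Y_v+JM_vY_v .$$
Summing over $v\neq r$ gives
$$\sum_{e\in\mathcal E}\mathbf h_e\mathbf x(e)=\sum_{e\in\mathcal E}\mathbf h_e\mathbf y(e)-H(\mathrm{In}(r))Y+H(\mathrm{In}(s))X+J\sum_{v\ne r} M_vY_v.$$
Now use $\mathbf y(e)-\mathbf x(e)=\mathbf z(e)$. □

**Lemma 2.** Let every $M_v$ be zero. Let the $\alpha_{\sigma_i}$ be distinct elements of a field, and let the $\alpha_e$, $e\in\mathcal E$, be independent indeterminates over it. Then:

1. $T$ is invertible.
2. For each $v\ne r$ there is a $k\times|\mathrm{In}(v)|$ matrix $K$ of zeros and ones such that the first $k$ columns of $KF_v$ form an invertible matrix.

**Proof.** For $v=s$ we have $F_s=I_C$ and $C\ge k$, so the claim holds.

Let $v$ be internal, and take any node set that contains $v$ but not $s$. In a topological order ending with $r$, the first node of this set is internal. All of its at least $k$ incoming edges enter the set from outside. By Menger's theorem there are $\ell=k$ edge-disjoint paths from $s$ to $v$. For $v=r$ there are $\ell=C$ such paths.

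In either case, prefix the $i$th path with $\sigma_i$, and substitute $\alpha_{\sigma_i}$ for $\alpha_e$ on all of its edges. A path has at most one edge in any $\mathrm{Out}(u)$, so the Vandermonde matrices inverted in (2) remain invertible.

If $e,e'$ are consecutive on a path and meet at $u$, the column of $B_u$ indexed by $e$ is now the unit vector of $e'$. Hence a symbol entering on $\sigma_i$ follows only the $i$th path until it reaches $v$. Take the submatrix of $F_v$ on the last edges of the paths and the first $\ell$ columns. It becomes $I_\ell$ under the substitution, so it was invertible beforehand. For $v=r$ this proves part 1. For internal $v$, let $K$ select these rows. □

**Part I: The Connectivity Threshold**

## IV. Topology Estimation for RLNC

### A. In-degree $z+1$ suffices

**Assumptions and justifications.**

1. The network belongs to a known family $\mathcal F$ of $(z+1,2z+1)$-connected networks with the same $s$, $r$ and $\mathrm{In}(r)$. The family may consist of all of them. Theorem 5 justifies the degree bounds.
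2. Nodes use the strong common randomness of [1]. A public code-book holds an independent uniform $R(e,e',e'')\in\mathbb F_q$ for each triple of labels in which $e$ enters a node and $e',e''$ leave it. The edge $e$ may be virtual. At each $v\neq r$, the coefficient from $e$ to $e'$ is
$$\beta(e,v,e')=\sum_{e''\in\mathrm{Out}(v)}R(e,e',e'').\tag{3}$$

The decoder is the one in [1].

**Algorithm I: TOPO-ADV-RLNC.**

- The input is $Y_h$ and the code-book. The output is a network.
- Step A: For each $\mathcal G'\in\mathcal F$, compute its transform matrix $T(\mathcal G')$.
- Step B: Output a network $\mathcal G'$ with $\operatorname{rank}(Y_h-T(\mathcal G'))\le z$.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm I succeeds with probability at least
$$1-(2z+1)\,\nu\binom{|\mathcal E|}{z}|\mathcal F|/q .$$

The analysis in [1] shows that $T(\mathcal G)-T(\mathcal G')$ has rank at least $2z+1$. This can fail at in-degree $z+1$. The next lemma obtains the missing $z$ dimensions from the adversary's own impulse response vectors.

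**Lemma 4.** Let $\mathcal G'\in\mathcal F\setminus\{\mathcal G\}$, and let $\mathcal Z\subseteq\mathcal E$ be any set of $z$ edges. With probability at least $1-(2z+1)\nu/q$, the matrix
$$Q=[\,T(\mathcal G)-T(\mathcal G')\mid T'(\mathcal Z)\,]$$
has rank at least $2z+1$. Here $T'(\mathcal Z)$ is computed in $\mathcal G$.

**Proof.** The entries of $Q$ are polynomials of degree at most $\nu$ in the code-book. By the Schwartz–Zippel lemma, it suffices to find code-book values in some extension field for which $Q$ has rank at least $2z+1$.

Some node $u\ne r$ of $\mathcal G$ has different outgoing sets in the two networks, where an absent node is given the empty set. Otherwise the parts reachable from $s$ would coincide. Every node is reachable from $s$, so the networks would be equal.

Take $k=z+1$. Choose distinct $\alpha_{\sigma_i}$ in the algebraic closure of $\mathbb F_q$, and let the $\alpha_e$, $e\in\mathcal U$, be indeterminates. Prescribe coefficients by (2) as follows.

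- In $\mathcal G'$, every $M_v$ is zero.
- In $\mathcal G$, $M_u$ is the matrix $K$ of Lemma 2, and every other $M_v$ is zero.

Since $F_u$ does not depend on $B_u$, the matrix $KF_u$ has rank $k$.

We check that one code-book realizes both prescriptions. Different pairs $(e,e')$ use disjoint variables in (3), so consider one pair, meeting at a node $v$.

- If the pair occurs in only one network, we prescribe one nonzero linear form.
- If it occurs in both and the outgoing sets of $v$ differ, we prescribe two distinct nonzero forms with coefficients in $\{0,1\}$. These are linearly independent.
- If it occurs in both and the outgoing sets agree, then $v\ne u$. The two prescribed values agree, because they depend only on $e$, $e'$ and $\mathrm{Out}(v)$.

So the equations are solvable in every case.

Applying Lemma 1 to both networks gives, for some matrix $W$,
$$H(\mathrm{In}(r))\,Q=[\,JKF_u\mid H(\mathcal Z)+JW\,].$$
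The top $z$ rows are $[\,0\mid H_z(\mathcal Z)\,]$, and $H_z(\mathcal Z)$ is invertible. The left block has rank $k$. Hence the whole matrix has rank $z+k=2z+1$. □

**Proof of Theorem 3.** By the union bound, with the stated probability the conclusion of Lemma 4 holds for all $\mathcal G'$ and $\mathcal Z$. Given an attack, pad its support to $z$ edges with zero errors. Then $Y_h=T(\mathcal G)+T'(\mathcal Z)Z_h$, where $Z_h$ is the header of $Z$. So $\mathcal G$ passes the test in Step B.

For $\mathcal G'\ne\mathcal G$, the matrix $[\,Y_h-T(\mathcal G')\mid T'(\mathcal Z)\,]$ has the same column space as $Q$. Its right block has only $z$ columns, so its left block has rank at least $z+1$. Thus $\mathcal G'$ fails the test. □

### B. Matching converse

The following converse also covers codes in which nodes try to signal the labels of their incident edges.

**Theorem 5.** Let $c\ge2z+1$. There is a pair of $(z,c)$-connected networks, and a pair of $(c,2z)$-connected networks, with the following property. For any local linear code, field, number of generations and estimator, the success probability is at most $1/2$ on some network of each pair.

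**Proof.** Take a chain $s\to u_1\to u_2\to r$ with $c$ parallel edges in each hop. Add $a$ edges $u_1\to v_1$ and $b$ edges $v_2\to u_2$. Join $v_1$ to $v_2$ by $c$ edges in $\mathcal G$ and by $c+1$ edges in $\mathcal G'$. Fix the seed and the messages. All nodes other than $v_1,v_2$ use the same coding matrices in both networks.

For the first pair, let $(a,b)=(z,c)$. The adversary replaces all packets entering $v_1$ by zero. By linearity, $v_2$ sends only zeros in both networks.

For the second pair, let $(a,b)=(c,2z)$. In $\mathcal G$, the adversary replaces the first $z$ outputs of $v_2$ by their values in $\mathcal G'$. In $\mathcal G'$, it replaces the last $z$ outputs by their values in $\mathcal G$.

In each pair, $u_2$ receives the same packets in both networks in every generation, and so does $r$. Hence no seed succeeds on both networks. □

**Part II: A Code for Efficient Tomography**

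## V. Pole-Marked Network Reed–Solomon Coding

### A. Overview

In Lemma 1, the first $z$ rows contain only errors, whatever the matrices $M_v$ are. The receiver uses these rows to cancel the errors. The other $k$ rows contain a contribution from every node. We give each contribution a denominator whose roots name the node's outgoing edges.

### B. Code construction

Throughout Part II, $k\ge z+1$, $d=z+k$, and $\mathcal G$ is $(k,d)$-connected with at most $N$ edges. The code runs for $t$ generations over $\mathbb F_q$, where $q=p^m$ and $p\ge|\mathcal U|+t$ is prime.

*Public constants.* Fix distinct $\lambda_e\in\mathbb F_p$ for $e\in\mathcal U$, and set $\alpha_{\sigma_i}=i$. Fix $\theta_1,\dots,\theta_t\in\mathbb F_q$, different from all the $\lambda_e$, whose minimal polynomials over $\mathbb F_p$ are distinct and have degree $m$. For $m=1$ such points clearly exist. For $m\ge2$ they exist because there are at least $p^m/(2m)\ge p$ monic irreducible polynomials of degree $m$.

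*Random tags.* Draw $\alpha_e\in\mathbb F_p$ for each $e\in\mathcal U$. Draw $\boldsymbol\kappa_e\in\mathbb F_p^k$ for each $e\in\mathcal U$ and each virtual edge. All choices are independent and uniform. Let $K_v$ have columns $\boldsymbol\kappa_e$, $e\in\mathrm{In}(v)$.

*Encoders.* Define
$$D_v(x)=\prod_{e\in\mathrm{Out}(v)}(x-\lambda_e),\qquad D(x)=\prod_{v\ne r}D_v(x)=\prod_{e\in\mathcal E}(x-\lambda_e).$$
Let $B_v(x)$ be the matrix (2) with $M_v=K_v/D_v(x)$. In generation $j$, node $v$ uses $B_v(\theta_j)$.

This is a local scalar linear code with the usual header. A node needs one Vandermonde inversion over $\mathbb F_p$ at set-up. If two edges of $\mathcal E$ receive the same $\alpha$, we count the design as a failure.

### C. The network response

Let $F_v(x)$ and $\mathbf f_{v,e}(x)$ be the matrices in (1) for the coding matrices $B_u(x)$ over $\mathbb F_p(x)$. Put
$$\Gamma(x)=\sum_{v\ne r}\frac{K_vF_v(x)}{D_v(x)},\qquad \boldsymbol\gamma_e(x)=\sum_{v\ne r}\frac{K_v\mathbf f_{v,e}(x)}{D_v(x)},\qquad \mathbf g_e(x)=\mathbf h_e+J\boldsymbol\gamma_e(x).$$
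Let $A(x)$ be the $k\times k$ matrix formed by the first $k$ columns of $D(x)\Gamma(x)$.

**Lemma 6.** The entries of $D\Gamma$ and $D\boldsymbol\gamma_e$ are polynomials over $\mathbb F_p$ of degree less than $|\mathcal E|$. In generation $j$,
$$H(\mathrm{In}(r))Y-H(\mathrm{In}(s))X=J\,\Gamma(\theta_j)X+\sum_{e\in\mathcal Z}\mathbf g_e(\theta_j)\,\mathbf z(e).\tag{4}$$

**Proof.** Each entry of $B_u(x)$ has the form $a+b/D_u(x)$ with $a,b\in\mathbb F_p$. A path into $v$ traverses each node at most once and uses no coefficient of $v$. So every entry of $\Gamma$ and $\boldsymbol\gamma_e$ is an $\mathbb F_p$-combination of terms $\prod_{u\in\mathcal S}1/D_u$, with $\mathcal S$ a nonempty set of nodes. Multiplying such a term by $D$ gives a polynomial of degree less than $|\mathcal E|$.

Since $D(\theta_j)\ne0$, we may evaluate at $\theta_j$. Substituting (1) into Lemma 1 gives (4). □

### D. Good designs and throughput

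Call the tags *good* for $\mathcal G$ if the following hold.

- (G1) The $\alpha_e$, $e\in\mathcal E$, are distinct.
- (G2) The transform matrix $T(\theta_j)=F_r(\theta_j)$ is invertible for every $j$.
- (G3) $A(\lambda_e)$ is invertible for every $e\in\mathcal E$.

These conditions involve neither the messages nor the adversary.

**Theorem 7.** The tags are good with probability at least $1-(t+N+1)N^3/p$. With good tags and $n\ge2C$, every generation delivers $(C-2z)(n-C)$ message symbols despite $z$ adversarial edges, with polynomial-time decoding.

**Proof.** Condition (G1) fails with probability at most $N^2/p$.

Now treat the tags as indeterminates. Let $\Delta_u=\det H_{\delta_u}(\mathrm{Out}(u))$ and $\Delta=\prod_{u\ne r}\Delta_u$. By Cramer's rule, each entry of $\Delta_uD_u(x)B_u(x)$ is a polynomial in $x$ and the tags. Its degree in the tags is at most $\binom{\delta_u}2+1\le\delta_u^2$. The same bound holds for $\Delta_u$ and for the entries of $\Delta_uK_u$.

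In a path term of $\Delta A(x)$ or $\Delta D(x)T(x)$, each node contributes one such factor, times a polynomial in $x$ alone. Hence the entries of $\Delta A(\lambda_e)$ and $\Delta T(\theta_j)$ are polynomials in the tags of degree at most $\sum_u\delta_u^2\le N^2$.

The polynomial $\det(\Delta T(\theta_j))$ is nonzero: set every $\boldsymbol\kappa$ to zero and apply Lemma 2(1). Its degree is at most $CN^2$.

Next let $e\in\mathrm{Out}(v)$. Set $K_u=0$ for $u\ne v$, and let $K_v$ be the matrix of Lemma 2(2). This is possible because the sets $\mathrm{In}(u)$ are disjoint. Then $F_v$ is the matrix considered in Lemma 2, and
$$D\Gamma=(D/D_v)\,K_vF_v .$$
The roots of $D$ are distinct, so $(D/D_v)(\lambda_e)\ne0$. Thus $\det(\Delta A(\lambda_e))$ is a nonzero polynomial. Its degree is at most $kN^2$.

By the Schwartz–Zippel lemma and the union bound, the total failure probability is at most $(N^2+tCN^2+kN^3)/p$. Since $k\le C\le N$, the stated bound follows. The throughput claim follows from (G2) and the code of [13]. □

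## VI. Topology Estimation under PM-NRSC

**Assumptions and justifications.**

1. The network is $(k,k+z)$-connected with at most $N$ edges. For $k=z+1$ the connectivity is optimal by Theorem 5.
2. The parameters satisfy
$$tm\,(k-z)>2kN.\tag{5}$$
Theorem 9 shows that a condition of this kind is needed.

**Algorithm II: TOPO-ADV-PM.**

- The input is the headers $Y_h(1),\dots,Y_h(t)$. The output is an edge set.
- Step A: For each $j$, take the first $k$ columns of $H(\mathrm{In}(r))Y_h(j)-H(\mathrm{In}(s))$. Call the top $z$ rows $U_j$ and the bottom $k$ rows $V_j$.
- Step B: Compute a matrix $\Omega_j$ whose columns are a basis of the right kernel of $U_j$ in $\mathbb F_q^k$.
- Step C: Consider pairs $\hat D\in\mathbb F_p[x]$ and $\hat A\in\mathbb F_p[x]^{k\times k}$, of degree at most $N$, that satisfy
$$\hat D(\theta_j)\,V_j\Omega_j=\hat A(\theta_j)\,\Omega_j,\qquad j=1,\dots,t.\tag{6}$$
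Find one in which $\hat D$ is monic and has the least possible degree.
- Step D: Output $\{e\in\mathcal U:\hat D(\lambda_e)=0\}$.

**Theorem 8 (main theorem).** Let $k\ge z+1$, let $\mathcal G$ be $(k,k+z)$-connected with at most $N$ edges, and assume (5). If the tags are good, Algorithm II outputs exactly $\mathcal E$ for every attack on at most $z$ edges per generation. Hence it succeeds with probability at least $1-(t+N+1)N^3/p$. It is deterministic and runs in time polynomial in $|\mathcal U|$, $t$ and $\log q$.

**Proof.** We show that $(D,A)$ solves (6), and that $D$ divides $\hat D$ in every solution.

*The true pair is a solution.* Fix a generation $j$. Let $\mathcal Z$ be its error set, and let $Z_0$ consist of the first $k$ columns of its error matrix. The top $z$ rows of $J$ are zero, so (4) gives
$$U_j=H_z(\mathcal Z)Z_0 .$$
By (G1) and $|\mathcal Z|\le z$, the matrix $H_z(\mathcal Z)$ has independent columns. Hence $U_j\Omega_j=0$ implies $Z_0\Omega_j=0$.

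Multiply the first $k$ columns of (4) by $\Omega_j$ on the right. All error terms vanish, and the bottom $k$ rows read
$$D(\theta_j)\,V_j\Omega_j=A(\theta_j)\,\Omega_j.\tag{7}$$
The polynomial $D$ has degree $|\mathcal E|\le N$, and $A$ has smaller degree by Lemma 6. So $(D,A)$ solves (6).

*Every solution vanishes at the true edges.* Let $(\hat D,\hat A)$ solve (6), and put
$$\Phi(x)=\hat D(x)A(x)-D(x)\hat A(x).$$
Then $\det\Phi\in\mathbb F_p[x]$ has degree at most $2kN$. Equations (6) and (7) give $\Phi(\theta_j)\Omega_j=0$.

Since $U_j$ has $z$ rows, $\Omega_j$ has at least $k-z$ columns. Extend them to an invertible matrix $Q_j\in\mathbb F_q^{k\times k}$. At least $k-z$ columns of $\Phi(x)Q_j$ are divisible by $x-\theta_j$. Therefore $(x-\theta_j)^{k-z}$ divides $\det\Phi$.

The coefficients of $\det\Phi$ lie in $\mathbb F_p$, so the same holds for each of the $m$ conjugates of $\theta_j$. Over all $j$, these are $tm$ distinct points. Thus $\det\Phi$ has at least $tm(k-z)$ roots counted with multiplicity. By (5), it is the zero polynomial.

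Now take $e\in\mathcal E$. Since $D(\lambda_e)=0$,
$$0=\det\Phi(\lambda_e)=\hat D(\lambda_e)^k\det A(\lambda_e).$$
By (G3), $\hat D(\lambda_e)=0$. Hence $D$ divides $\hat D$. The monic $\hat D$ of least degree is therefore $D$ itself, and Step D outputs $\mathcal E$.

*Complexity.* In a basis of $\mathbb F_q$ over $\mathbb F_p$, (6) is a linear system with $(k^2+1)(N+1)$ unknowns and at most $tmk^2$ equations. Step C solves it at most $N+1$ times, once for each candidate degree. The other steps use Gaussian elimination and $|\mathcal U|$ polynomial evaluations. □

**Remark 1.** For failure probability $\varepsilon$, take the least prime $p\ge\max\{|\mathcal U|+t,\ (t+N+1)N^3/\varepsilon\}$. The three PM-NRSC rows of Table I use
$$(k,t,m)=(z+1,\ 1,\ 2(z+1)N+1),\quad (z+1,\ 2(z+1)N+1,\ 1),\quad (2z,\ 1,\ 4N+1).$$
Each choice satisfies (5) and gives $\log p=O(\log(|\mathcal U|/\varepsilon))$.

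**Remark 2.** The only random tags read by Algorithm II are the $\alpha_e$ with $e\in\mathrm{In}(r)$. For topology estimation it is therefore enough that the two ends of $e$ know $\alpha_e$, and that the node it enters knows $\boldsymbol\kappa_e$. In contrast, under RLNC the receiver needs the code-books of the internal nodes [1, Theorem 2].

For fixed $z$ and $\varepsilon$, and $|\mathcal U|=\mathrm{poly}(N)$, Remark 1 gives $t\log q=O(N\log N)$. A counting argument matches this.

**Theorem 9.** Let $N=(2z+1)(\ell+2)$. Suppose a linear scheme with $t$ generations over $\mathbb F_q$ succeeds with probability at least $1/2$ on every $(2z+1,2z+1)$-connected network with $\ell+3$ given nodes, $N$ edges and at most $2z+1$ parallel edges. Then
$$t\log q\ge\frac{\log(\ell!/2)}{(2z+1)^2},$$
which is $\Omega(N\log N)$ for fixed $z$.

**Proof.** For each permutation $\pi$ of $\{1,\dots,\ell\}$, take the chain $s\to v_{\pi(1)}\to\dots\to v_{\pi(\ell)}\to v_0\to r$ with $2z+1$ parallel edges per hop. By averaging, some seed succeeds on at least $\ell!/2$ of these networks. Fix that seed and the messages, and inject no errors. The receiver's view is determined by $t$ transform matrices, so there are at most $q^{t(2z+1)^2}$ views. □

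## VII. Locating Errors under PM-NRSC

The poles destroy the exact Reed–Solomon form of the impulse response vectors, on which the localization algorithm of [1] relies. However, by Lemma 6, $\mathbf g_e(x)$ takes the value $\mathbf h_e$ at $x=\infty$. Over a large field this is enough.

**Assumptions and justifications.**

1. The tags are good and public, and the receiver knows $\mathcal E$ and $X$. Theorems 7 and 8 provide $X$ and $\mathcal E$.
2. The extension degree satisfies $m>dN$. The first choice in Remark 1 meets this condition.

Fix a generation, and write $\theta$ for its point. The receiver can compute the vectors $\mathbf g_e(\theta)$ and, by (4), the matrix
$$E=H(\mathrm{In}(r))\,(Y-T(\theta)X)=\sum_{e\in\mathcal Z}\mathbf g_e(\theta)\,\mathbf z(e).\tag{8}$$

Let $W$ be a matrix over $\mathbb F_q$ with $d$ rows. Consider all row vectors $P\in\mathbb F_p[x]^{1\times d}$ of degree at most $N$ with $P(\theta)W=0$. Their coefficients of $x^N$ form a subspace $\Lambda(W)\subseteq\mathbb F_p^{1\times d}$. Let $\Lambda(W)^\perp\subseteq\mathbb F_p^d$ be its annihilator. Both spaces can be computed by linear algebra over $\mathbb F_p$.

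**Algorithm III: LOCATE-ADV-PM.**

- The input is $E$, $\mathcal E$ and the tags. The output is a set $\mathcal Z'$, initially empty.
- Step A: Form $W=[\,E\mid\mathbf g_e(\theta),\ e\in\mathcal Z'\,]$. If $\operatorname{rank}W=|\mathcal Z'|$, output $\mathcal Z'$ and stop.
- Step B: Compute a basis of $\Lambda(W)^\perp$. By Reed–Solomon decoding, write each basis vector as a combination of at most $z$ columns of $H(\mathcal E)$.
- Step C: Add to $\mathcal Z'$ every edge that has a nonzero coefficient in one of these combinations. Return to Step A.

**Theorem 10.** Under Assumptions 1 and 2, Algorithm III outputs exactly $\mathcal Z$ for every attack on at most $z$ edges. It executes Step B at most $z$ times and runs in time polynomial in $N$, $n$ and $\log q$.

The proof rests on the following lemma.

**Lemma 11.** Suppose the columns of $W$ lie in the span of $\{\mathbf g_e(\theta):e\in\mathcal Z\}$. Then $\Lambda(W)^\perp$ is contained in the column space of $H(\mathcal Z)$, and its dimension is at least $\operatorname{rank}W$.

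**Proof.** Let $G(x)$ and $\Gamma_{\mathcal Z}(x)$ have the columns $\mathbf g_e(x)$ and $\boldsymbol\gamma_e(x)$, $e\in\mathcal Z$, respectively. Then $G=H(\mathcal Z)+J\Gamma_{\mathcal Z}$, and the top $z$ rows of $G$ equal $H_z(\mathcal Z)$. Let $L$ be a left inverse of $H_z(\mathcal Z)$ over $\mathbb F_p$.

Take any row vector $\mathbf u=(\mathbf u_1,\mathbf u_2)$ over $\mathbb F_p$, with blocks of lengths $z$ and $k$, such that $\mathbf uH(\mathcal Z)=0$. Then $\mathbf uG=\mathbf u_2\Gamma_{\mathcal Z}$. Define
$$P(x)=x^{N-|\mathcal E|}D(x)\,\big(\mathbf u_1-\mathbf u_2\Gamma_{\mathcal Z}(x)L,\ \mathbf u_2\big).$$
By Lemma 6, $P$ is a polynomial vector of degree at most $N$, and its coefficient of $x^N$ is $\mathbf u$. Moreover,
$$PG=x^{N-|\mathcal E|}D\,\big(\mathbf uG-\mathbf u_2\Gamma_{\mathcal Z}LH_z(\mathcal Z)\big)=0 .$$
So $P(\theta)W=0$ and $\mathbf u\in\Lambda(W)$. Taking annihilators proves the containment.

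For the dimension, let $\rho=\dim\Lambda(W)$. The case $\rho=0$ is immediate. Otherwise choose vectors $P_1,\dots,P_\rho$ as in the definition, with independent coefficients of $x^N$. Some $\rho\times\rho$ minor of the matrix with these rows has degree exactly $\rho N\le dN<m$. Since $\theta$ has degree $m$ over $\mathbb F_p$, this minor does not vanish at $\theta$. Thus the $P_i(\theta)$ are independent over $\mathbb F_q$. They annihilate $W$, so $\operatorname{rank}W\le d-\rho=\dim\Lambda(W)^\perp$. □

**Proof of Theorem 10.** The vectors $\mathbf g_e(\theta)$, $e\in\mathcal Z$, are independent, because their top $z$ rows form $H_z(\mathcal Z)$. We show by induction that $\mathcal Z'\subseteq\mathcal Z$ throughout. This holds initially.

Suppose that $\mathcal Z'\subseteq\mathcal Z$ and Step A does not stop. Then $\operatorname{rank}W>|\mathcal Z'|$, and Lemma 11 applies to $W$. By uniqueness of Reed–Solomon decoding, every edge found in Step B lies in $\mathcal Z$. The columns $\mathbf h_e$ of the edges found span a space containing $\Lambda(W)^\perp$, so at least $\operatorname{rank}W$ edges are found. Hence $\mathcal Z'$ grows strictly and stays inside $\mathcal Z$. This can happen at most $z$ times.

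When Step A stops, the columns of $E$ lie in the span of $\{\mathbf g_e(\theta):e\in\mathcal Z'\}$. By (8) and independence, $\mathbf z(e)=0$ for every $e\in\mathcal Z\setminus\mathcal Z'$. Therefore $\mathcal Z'=\mathcal Z$. Each round uses linear systems of polynomial size and at most $d$ Reed–Solomon decodings. □

Combining Theorems 7, 8 and 10 with the first choice in Remark 1 gives the following.

**Corollary 12.** For all $z$, $N$, $\mathcal U$ and $0<\varepsilon<1$, there is a local scalar linear code with public randomness and $\log q=O(zN\log(|\mathcal U|/\varepsilon))$ that has the following property. Fix any $(z+1,2z+1)$-connected network with at most $N$ edges, and any $n\ge2C$. With probability at least $1-\varepsilon$, for every attack on at most $z$ edges, the receiver recovers from one generation, in polynomial time:

- the exact topology,
- a message of $(C-2z)(n-C)$ symbols, and
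- the exact set of corrupted edges.

## VIII. Conclusion and Future Work

For local linear codes on acyclic networks, in-degree $z+1$ and out-degree $2z+1$ form the exact minimum-degree threshold for passive topology estimation against $z$ adversarial edges. RLNC attains it by exhaustive search, and PM-NRSC attains it in polynomial time. Three questions remain open.

1. When $z$ grows, our upper and lower bounds on $t\log q$ differ by a factor polynomial in $z$. What is the true dependence?
2. Algorithm III needs a large field. Can one code over a field of polynomial size efficiently give the topology and the errors of every generation, at the threshold?
3. Does unmodified RLNC admit a polynomial-time topology estimator under adversarial errors?
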